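# The Price of a Single Loss in Sparse Regression with Finite-Variance Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a penalized $M$-estimator can be in $s$-sparse linear regression when the errors have conditional variance at most $\sigma^2$ and may be asymmetric and depend on the covariates. Let the $d$ covariates have tails of order $\exp(-t^\alpha)$ with $1\le\alpha<2$, and let the signal strength be $a=B\sigma\sqrt{\log(d)/n}$. For $B$ and $d$ above a constant, $a/\sigma$ below a constant and $n\gtrsim s\log^5(nd)$, the best worst-case $\ell_2$-error compatible with support recovery is of order
$$\sigma\sqrt{s/n}+\sigma B^{-\alpha/(2-\alpha)}\sqrt{\log(d)/n}.$$
The lower bound covers the global minimizers of every fixed nonnegative penalty plus every fixed loss that is nondecreasing in the absolute residual and vanishes only at zero. For iteratively reweighted Huber regression, a single distribution forces the second term for all tuning parameters at once. Hence the $\log d$ term in the oracle bound of Pan, Sun and Zhou cannot be removed under their sub-exponential design condition. It can be removed for sub-Gaussian designs. The upper bound also gives their strong oracle property with two error moments and a sample size nearly linear in $s$.

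## 1 Introduction

Consider $n$ independent copies $(y_i,x_i)$ of a pair $(y,x)$ obeying
$$y=x^{\rm T}\beta^*+\varepsilon,\qquad \mathbb E(\varepsilon\mid x)=0,\qquad \mathbb E(\varepsilon^2\mid x)\le\sigma^2. \tag{1}$$
Here $x\in\mathbb R^d$ has first coordinate one, and $\beta^*$ has at most $s$ nonzero entries, each of magnitude at least $a$. An oracle who knows the support can estimate $\beta^*$ at the rate $\sigma\sqrt{s/n}$. With Gaussian errors, concave regularization recovers both the support and this rate under the weak beta-min condition $a\gtrsim\sigma\sqrt{\log(d)/n}$.

Pan, Sun and Zhou (2021), henceforth PSZ, extend this theory to model (1) by combining the Huber loss with iteratively reweighted $\ell_1$-penalties. For sub-exponential covariates and asymmetric errors, they prove $\ell_2$- and $\ell_1$-bounds of order
$$\sigma\sqrt{(s+\log d)/n}\qquad\text{and}\qquad \sigma\sqrt{s(s+\log d)/n}. \tag{2}$$
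Their introduction summarizes these as $\sqrt{s/n}$ and $s/\sqrt n$. For bounded $s$, however, (2) is the rate of the first $\ell_1$-penalized step, so it shows no gain from reweighting. The extra term is the bias of the Huber loss. We ask whether another tuning, penalty or loss can remove it.

The answer depends on the tail exponent $\alpha$ of the covariates. The table gives the best worst-case error of a penalized $M$-estimator that recovers the support under the weak beta-min condition, when $d$ is large and $n/s$ exceeds a suitable power of $\log(nd)$.

| Covariate tails | Best error |
|---|---|
| $\alpha=2$ (sub-Gaussian) | of order $\sigma\sqrt{s/n}$ |
| $1\le\alpha<2$ | of order $\sigma\sqrt{(s+\log d)/n}$ |
| $0<\alpha<1$ | at least of order $\sigma(\log d)^{1/(2\alpha)}/\sqrt n$ |

On this scale, sub-exponential tails are exactly what (2) requires, and sub-Gaussian tails are exactly what the oracle rate requires. In the middle row we also find how the error decays as the signal grows.

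The cause is a conflict between estimation and selection. To estimate a conditional mean within $\mu$, a loss must grow quadratically for residuals up to order $\sigma^2/\mu$. Such a loss gives much weight to a few large errors. Among many irrelevant covariates, one is likely to be large on precisely those observations, and it then fits better than the true covariate.

The obstruction is a worst-case one, and our hard distributions depend on $n$ and $d$. It dominates the $\ell_2$-error only when $s\lesssim\log d$. For $\alpha\ge1$ it is specific to using one loss for both tasks, since a refit with a second Huber parameter avoids it (Remark 2).

### 1.1 Related literature

**Concave regularization.** The oracle property goes back to Fan and Li (2001), and the reweighting scheme to Zou and Li (2008). Zhang (2013) and Fan, Liu, Sun and Zhang (2018) analyze multi-step versions under the weak beta-min condition. Ndaoud (2019) describes how the minimax risk depends on signal strength under Gaussian noise.

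**Heavy-tailed errors.** Following Catoni (2012), Fan, Li and Wang (2017) and Sun, Zhou and Fan (2020) let the Huber parameter grow with $n$. Loh (2017) proves oracle properties for robust losses under symmetric errors. Hermann and Holzmann (2020) treat heteroscedastic mean regression with an adaptive Lasso penalty and $n\gtrsim s^2\log d$. The closest result to our upper bound is the strong oracle theorem of PSZ; see Remark 1. Mendelson (2016) and Han and Wellner (2019) give multiplier inequalities under slightly more than two moments. We use a short self-normalized bound for clipped errors in their place.

**Lower bounds for classes of estimators.** Zhang, Wainwright and Jordan (2017) construct ill-conditioned designs on which least squares with separable penalties has poor local minima. Compton and Schramm (2026) give a barrier for convex losses in a heteroscedastic model without sparsity. Our designs have independent coordinates, and neither convexity nor separability is assumed. One step of our proof is a quantitative, penalized version of an observation of Savage (1971): among functions of the residual, only the square elicits the mean.

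### 1.2 Notation

Let $L=\log d$, $\Lambda=\log(nd)$, $S=\mathrm{supp}(\beta^*)$ and $\Sigma=\mathbb E(xx^{\rm T})$. The coordinate vectors are $e_1,\dots,e_d$. The Huber loss $\ell_\tau$ vanishes at zero and has derivative $\psi_\tau(r)=\mathrm{sign}(r)\min(|r|,\tau)$. We write $\widehat{\mathcal L}_\tau(\beta)=n^{-1}\sum_i\ell_\tau(y_i-x_i^{\rm T}\beta)$. The constants $c,C$ and those in $\lesssim,\asymp$ may depend on $(\alpha,\sigma_x,\rho)$ in Condition 1 and, where it appears, on the function $p$ in Condition 3. They depend on nothing else.

## 2 Lower Bounds for Regularized $M$-estimation

**Condition 1.** Model (1) holds, $\lambda_{\min}(\Sigma)\ge\rho$, and $\mathbb P(|v^{\rm T}x|\ge\sigma_xt)\le2e^{-t^\alpha}$ for all unit vectors $v$ and all $t\ge0$.

Let $\mathcal P_\alpha(s,a)$ be the set of laws satisfying Condition 1 with $|S|\le s$ and $\min_{j\in S}|\beta_j^*|\ge a$. We fix $\rho\in(0,1]$ and take $\sigma_x$ to be at least a sufficiently large constant depending on $\alpha$. The case $\alpha=1$ is the setting of (2). For $1\le\alpha<2$, define
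$$r_\alpha(a)=\sigma\sqrt{L/n}\;B^{-\alpha/(2-\alpha)},\qquad B=\frac{a}{\sigma\sqrt{L/n}},$$
and put $r_2(a)=0$.

### 2.1 General losses and penalties

Consider the minimizers over $\mathbb R^d$ of
$$F(\beta)=\sum_{i=1}^n\ell(y_i-x_i^{\rm T}\beta)+\Omega(\beta). \tag{3}$$

**Condition 2.** The loss $\ell:\mathbb R\to[0,\infty)$ is even, nondecreasing on $[0,\infty)$, and zero exactly at the origin. The penalty $\Omega:\mathbb R^d\to[0,\infty]$ is arbitrary. Both may depend on $(n,d,s,a,\sigma,\alpha)$, but not on the data.

This includes the quadratic, absolute, Huber, pseudo-Huber, Cauchy and Tukey losses at any scale. The penalty may be folded concave, sorted $\ell_1$, $\ell_0$, or the indicator of a constraint.

**Definition 1.** A pair $(\ell,\Omega)$ is *$\delta$-accurate* on a class of laws if, under each law in the class, the following event has probability greater than $1/2$: the set of minimizers of (3) is nonempty and is contained in $\{\beta:\|\beta-\beta^*\|_1\le\delta\}$.

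The requirement is placed on all minimizers because a tie-breaking rule could otherwise implement an unrelated estimator. Our first result shows that accuracy forces the shape of the loss, whatever the penalty.

**Proposition 1.** Let $\sigma=1$ and $40/n\le\mu^2\le1/160$, with $\mu>0$. If a pair satisfying Condition 2 is $(\mu/100)$-accurate on $\mathcal P_\alpha(1,a)$, then
$$\ell(r)\le30(1+r^2/\mu^2)\,\ell(\mu)\qquad\text{for }0\le r\le 1/(3\mu), \tag{4}$$
$$\ell(r)-\ell(r-3\mu)\ge\frac{r}{10\mu}\,\ell(\mu)\qquad\text{for }20\mu\le r\le 1/(3\mu). \tag{5}$$

**Theorem 1.** There are constants $c,C>0$, depending only on $\alpha$, for which the following hold.

(i) Let $1\le\alpha<2$ and
$$\sqrt{L/n}\le a/\sigma\le c\min\{1,\;L^{1/\alpha}/\sqrt n\}. \tag{6}$$
Then no pair satisfying Condition 2 is $c\,r_\alpha(a)$-accurate on $\mathcal P_\alpha(1,a)$.

(ii) Let $0<\alpha<1$, $d\ge C$, $n\ge L^{2/\alpha}$ and $a=c\sigma L^{1/(2\alpha)}/\sqrt n$. Then no pair satisfying Condition 2 is $(a/100)$-accurate on $\mathcal P_\alpha(1,a)$.

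The hard laws have a single nonzero coefficient, which is a slope. An estimator with large $\ell_1$-error therefore either selects the wrong support or has the same large error in this one coefficient. Once $a\gtrsim\sigma L^{1/\alpha}/\sqrt n$, the quantity $r_\alpha(a)$ is at most of parametric order. For $\alpha=1$, part (i) says that the product of signal strength and error is at least of order $\sigma^2\log(d)/n$.

### 2.2 Iteratively reweighted Huber regression

The iterates of PSZ need not be global minimizers, and their tuning is data-driven in practice, so they need a separate statement. Starting from $\widehat\beta^{(0)}=0$, let
$$\widehat\beta^{(t)}\in\operatorname*{argmin}_\beta\Big\{\widehat{\mathcal L}_\tau(\beta)+\lambda\sum_{j=1}^dp'\big(|\widehat\beta_j^{(t-1)}|/\lambda\big)|\beta_j|\Big\},\qquad t\ge1. \tag{7}$$

**Condition 3.** The function $p':[0,\infty)\to[0,1]$ is nonincreasing, with $p'(0)=p'(0+)=1$. We set $p(z)=\int_0^{|z|}p'$ and $p_\lambda(z)=\lambda^2p(z/\lambda)$.

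**Theorem 2.** Let $1\le\alpha<2$ and assume Condition 3. There is $c=c(\alpha,p)>0$ such that, whenever (6) holds with this $c$, some law in $\mathcal P_\alpha(1,a)$ has the following property. With probability at least $0.8$,
$$\|\widehat\beta^{(t)}-\beta^*\|_1\ge c\,r_\alpha(a)$$
simultaneously for all $\tau>0$, $\lambda>0$, $t\ge1$ and all choices of solutions in (7).

In particular, the $\ell_1$-rate $\sigma s/\sqrt n$ does not hold uniformly under the assumptions behind (2). This remains so if $(\tau,\lambda,t)$ is chosen by cross-validation, or with knowledge of $\beta^*$.

## 3 Matching Upper Bounds

We use the penalty assumption from the strong oracle theorem of PSZ.

**Condition 4.** Condition 3 holds, and there are $\gamma_1>\gamma_0>2.5/\rho$ with $p'(\gamma_0)>0$ and $p'(\gamma_1)=0$.

The oracle estimator $\beta^\circ$ minimizes $\widehat{\mathcal L}_\tau$ over vectors supported in $S$.

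### 3.1 Deterministic analysis

Put $\kappa=\rho/2$, $R=2\sqrt s\,\lambda/\kappa$ and $\mathbb C=\{\Delta:\|\Delta\|_1\le4\sqrt s\,\|\Delta\|_2/p'(\gamma_0)\}$. The first conclusion below follows the counting argument of Zhang (2013) and PSZ. The second supplies an estimator of the form (3).

**Proposition 2.** Assume Condition 4 and $|S|\le s$. Suppose that
$$\|\nabla\widehat{\mathcal L}_\tau(\beta^\circ)\|_\infty\le p'(\gamma_0)\lambda/2,\qquad \min_{j\in S}|\beta_j^\circ|\ge(\gamma_0+\gamma_1)\lambda,$$
and that
$$\langle\nabla\widehat{\mathcal L}_\tau(\beta^\circ+\Delta)-\nabla\widehat{\mathcal L}_\tau(\beta^\circ),\Delta\rangle\ge\kappa\|\Delta\|_2^2\quad\text{for }\Delta\in\mathbb C,\ \|\Delta\|_2\le R. \tag{8}$$
Then $\widehat\beta^{(t)}=\beta^\circ$ for all $t\ge3\log s+2$. Moreover, $\beta^\circ$ is the unique solution of
$$\min_{\|\beta\|_0\le s}\big\{\widehat{\mathcal L}_\tau(\beta)+\lambda^2\|\beta\|_0/\rho\big\}. \tag{9}$$

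### 3.2 Random analysis

For $1\le k\le L$, set
$$\tau_k=\sigma\sqrt{n/k},\qquad \lambda_k=\sigma\sqrt{k/n}\,(L/k)^{1/\alpha}.$$
Decreasing $k$ lowers the bias and raises the penalty level. The exception is $\alpha=2$, where $\lambda_k$ does not depend on $k$.

**Proposition 3.** Assume Condition 1 with $1\le\alpha\le2$ and $|S|\le s$. Let $\tau=\tau_k$ and $n\ge Cs\Lambda^5$. With probability at least $1-Ce^{-k}$, the following hold.

(i) For all $\beta,\beta'$ within $\ell_1$-distance $c\tau/\Lambda$ of $\beta^*$,
$$\langle\nabla\widehat{\mathcal L}_\tau(\beta)-\nabla\widehat{\mathcal L}_\tau(\beta'),\beta-\beta'\rangle\ge\frac{3\rho}4\|\beta-\beta'\|_2^2-\frac{C\Lambda^3}{n}\|\beta-\beta'\|_1^2.$$

(ii) The oracle estimator is unique, and $\|\beta^\circ-\beta^*\|_2\le C\sigma\sqrt{(s+k)/n}$.

(iii) $\|\beta^\circ-\beta^*\|_\infty+\|\nabla\widehat{\mathcal L}_\tau(\beta^\circ)\|_\infty\le C\lambda_k$.

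**Theorem 3.** Let $1\le\alpha\le2$ and $1\le k\le L$, and assume Condition 4. There are constants $C_1,C_2$ such that the following holds with $\tau=\tau_k$ and $\lambda=C_1\lambda_k$. If $n\ge C_2s\Lambda^5$ and $a\ge(\gamma_0+\gamma_1+1)\lambda$, then under every law in $\mathcal P_\alpha(s,a)$, with probability at least $1-Ce^{-k}$,
$$\widehat\beta^{(t)}=\beta^\circ\ \text{ for all }t\ge3\log s+2,\qquad \mathrm{supp}(\beta^\circ)=S,\qquad \|\beta^\circ-\beta^*\|_2\le C\sigma\sqrt{\frac{s+k}n}.$$
On the same event, $\beta^\circ$ is the unique solution of (9).

**Remark 1.** The strong oracle theorem of PSZ assumes sub-Gaussian covariates, a bound on $\max_{j\notin S}\|\Sigma_{jS}\Sigma_{SS}^{-1}\|_1$, an $L_{2+\eta}$–$L_2$ equivalence for the errors, and anti-concentration of the errors. It needs at least $n\gtrsim s^{1+1/\eta}L^{-1/\eta}$, where $\eta\le1$. Theorem 3 with $\alpha=1$ and $k=L$ gives the same conclusion under the weak beta-min condition with none of these assumptions. Our logarithmic factor in the sample size is larger than theirs, and we have not optimized it.

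Let $\mathcal R_\alpha(s,a)$ be the infimum of those $\delta$ for which some pair satisfying Condition 2 has the following property. Under every law in $\mathcal P_\alpha(s,a)$, on an event of probability greater than $1/2$, minimizers of (3) exist, and each has support $S$ and $\ell_2$-error at most $\delta$.

**Corollary 1.** Let $1\le\alpha\le2$, $d\ge C$, $1\le s<d$, $n\ge Cs\Lambda^5$ and $C\sqrt{L/n}\le a/\sigma\le c$. Then
$$\mathcal R_\alpha(s,a)\asymp\sigma\sqrt{s/n}+r_\alpha(a).$$
Under Condition 4, a suitably tuned algorithm (7) attains this rate in $O(1+\log s)$ steps.

**Remark 2.** Suppose we select the support by (7) with $k=L$, and then refit on it without a penalty using $\tau_{k'}$, where $1\le k'\le L$. Under the assumptions of Theorem 3, Proposition 3(ii) bounds the resulting error by $C\sigma\sqrt{(s+k')/n}$ with probability at least $1-Ce^{-k'}$. Two Huber losses therefore attain the oracle rate under the weak beta-min condition for every $\alpha\in[1,2]$. A related two-step device is used for the intercept by Wang, Zheng, Zhou and Zhou (2021).

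## Appendix A Preliminaries

By rescaling, we take $\sigma=1$ in all proofs. Besides Bernstein's and Fano's inequalities, we use two published results.

**Fact 1** (a consequence of Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). Let $0<\alpha\le2$, and let $z_j$ be independent centered variables with $\mathbb P(|z_j|\ge t)\le e^{1-t^\alpha}$. Then $\mathbb P(|\sum_jv_jz_j|\ge C_\alpha t)\le2e^{-t^\alpha}$ for every unit vector $v$ and all $t\ge0$.

**Fact 2** (Oliveira, 2016, Theorem 1.1). Let $z_1,\dots,z_n\in\mathbb R^m$ be i.i.d. with $\Gamma=\mathbb E(z_1z_1^{\rm T})$ and $\{\mathbb E(v^{\rm T}z_1)^4\}^{1/2}\le h\,v^{\rm T}\Gamma v$ for all $v$. For an absolute constant $C$, with probability at least $1-\delta$,
$$n^{-1}\sum_iz_iz_i^{\rm T}\succeq\big(1-Ch\sqrt{\{m+\log(2/\delta)\}/n}\big)\Gamma.$$

Both lower bounds use the following *spiked law*. Given $A\ge20$, take positive parameters satisfying
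$$\mu\le a,\qquad 40\le k\le n\mu^2,\qquad u=\frac{Ana\mu}k,\qquad ua\mu\le\frac18,\qquad ku^\alpha\le\frac L8, \tag{10}$$
and put $M=1/(4\mu)$. These imply
$$u\ge Aa/\mu\ge20,\qquad \mu^2\le1/160,\qquad ua\le M/2,\qquad Mk/n\le\mu/4. \tag{11}$$
Let the first covariate be one and the others be independent and symmetric. The second covariate has magnitude one. Each later covariate has magnitude $u$ with probability $e^{-u^\alpha}$ and magnitude one otherwise. With $\chi_i\sim\mathrm{Bernoulli}(k/n)$ independent of $x_i$, set
$$y_i=x_{i2}\{a+M(\chi_i-k/n)\}.$$
Thus $\beta^*=ae_2$. We call row $i$ an *outlier* if $\chi_i=1$, and column $j\ge3$ *aligned* if $x_{i2}x_{ij}=u$ on every outlier.

**Lemma 1.** Under (10), the spiked law belongs to $\mathcal P_\alpha(1,a)$. With probability at least $0.85$, the number $N$ of outliers lies in $[k/2,2k]$ and an aligned column exists.

*Proof.* The matrix $\Sigma$ is diagonal with entries in $[1,C_\alpha]$, and Fact 1 gives the tail condition. The error is conditionally centered, with conditional variance at most $M^2k/n\le1$.

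By Chebyshev's inequality, $|N-k|\le k/2$ with probability at least $0.9$. Condition on such a set of outliers and on the second column. The later columns are then aligned independently, each with probability
$$(e^{-u^\alpha}/2)^N\ge e^{-4ku^\alpha}\ge d^{-1/2}.$$
Since $L\ge320$, the probability that none is aligned is at most $\exp\{-(d-2)/\sqrt d\}<0.05$. ∎

The next lemma shows that this construction produces the largest possible order of the score. Write $\xi_i=\psi_\tau(\varepsilon_i)$ and $b_i=\xi_i/\tau$, with $\tau=\tau_k$. Since $|\psi_\tau(r)-r|\le r^2/\tau$,
$$|b_i|\le1,\qquad \mathbb E(b_i^2\mid x_i)\le k/n,\qquad |\mathbb E(b_i\mid x_i)|\le k/n. \tag{12}$$

**Lemma 2.** Assume Condition 1 with $1\le\alpha\le2$, and let $1\le k\le L$. Let $v_1,\dots,v_d$ be fixed vectors with $\|v_j\|_2\le C$. With probability at least $1-3e^{-k}$,
$$\sum_ib_i^2\le3k\qquad\text{and}\qquad \max_j\Big|\frac1n\sum_i\xi_i\,v_j^{\rm T}x_i\Big|\le C\lambda_k.$$

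*Proof.* By (12), $\mathbb E\exp(\sum_ib_i^2)\le e^{2k}$, so the first bound fails with probability at most $e^{-k}$.

Fix $j$, and put $z_i=v_j^{\rm T}x_i$, $u=(L/k)^{1/\alpha}\ge1$ and
$$W_i=u^{\alpha-1}b_iz_i\,\mathbf 1\{|z_i|>u|b_i|\}.$$
Because $|b_i|\le|b_i|^{\alpha-1}$, we have $|W_i|\le|z_i|^\alpha$. For small $c$, (12) and $2\alpha-2\le\alpha$ give
$$\mathbb E\big(W_i^2e^{c|W_i|}\big)\le Cu^{2\alpha-2}k/n\le CL/n,\qquad |\mathbb EW_i|\le u^{\alpha-1}\big(|\mathbb Eb_iz_i|+u\,\mathbb Eb_i^2\big)\le CL/n.$$
The inequality $e^w\le1+w+w^2e^{|w|}$ now yields $\mathbb E\exp(\pm c\sum_iW_i)\le e^{CL}$. Hence $|\sum_iW_i|\le CL$ for all $j$ with probability at least $1-2/d$. On the two events together,
$$\Big|\sum_ib_iz_i\Big|\le u\sum_ib_i^2+u^{1-\alpha}\Big|\sum_iW_i\Big|\le Cku.$$
Multiplying by $\tau/n=(nk)^{-1/2}$ finishes the proof. ∎

## Appendix B Proofs of Propositions

### B.1 Proof of Proposition 1

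Scale $F$ so that $\ell(\mu)=1$, and put $\delta=\mu/100$. Let $\mathcal T$ be the set of vectors within $\ell_1$-distance $\delta$ of $\{te_2:t\ge a\}$. Accuracy implies $\inf_{\mathcal T}\Omega<\infty$. Choose $b\in\mathcal T$ with $\Omega(b)\le\inf_{\mathcal T}\Omega+1$, and $t\ge a$ with $\|b-te_2\|_1\le\delta$.

Let all covariates except the first be independent signs. For $m>0$, put
$$\beta^*=(t+m)e_2,\qquad D_i=x_{i2}\,x_i^{\rm T}(\beta^*-b)\in[m-\delta,m+\delta].$$
Given $r_-<m-\delta$ and $r_+>m+\delta$, let $\zeta_i\in\{r_-,r_+\}$ have conditional mean $D_i$, and set $y_i=x_i^{\rm T}b+x_{i2}\zeta_i$. Then $\mathbb E(y_i\mid x_i)=x_i^{\rm T}\beta^*$, and the conditional variance is $(D_i-r_-)(r_+-D_i)$. If this is at most one, the law belongs to $\mathcal P_\alpha(1,a)$.

On the event in Definition 1, a minimizer $\widehat\beta$ lies in $\mathcal T$, so $\Omega(\widehat\beta)\ge\Omega(b)-1$. From $F(\widehat\beta)\le F(b)$ we obtain
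$$\sum_i\ell(\zeta_i-D_i')\le\sum_i\ell(\zeta_i)+1,\qquad D_i'=x_{i2}\,x_i^{\rm T}(\widehat\beta-b)\in[m-2\delta,m+2\delta]. \tag{13}$$
The penalty has dropped out. The event has probability greater than $1/2$, so it meets every event of probability at least $1/2$.

*Proof of (5).* Take $(r_-,r_+,m)=(0,r,2\mu)$. The conditional variance is at most $2.01\mu r\le1$. The number $N$ of indices with $\zeta_i=r$ has mean at most $2.01n\mu/r$. By Markov's inequality, some sample satisfies both (13) and $N\le5n\mu/r\le n/4$. For this sample, monotonicity of $\ell$ gives
$$(n-N)+N\ell(r-3\mu)\le N\ell(r)+1.$$
Thus $N\{\ell(r)-\ell(r-3\mu)\}\ge n/2$, and (5) follows.

*Proof of (4).* Take $(r_-,r_+,m)=(-r,\mu,\mu/2)$ with $0\le r\le1/(3\mu)$. The conditional variance is at most $(\mu+r)\mu\le0.49$. The number $N$ of indices with $\zeta_i=-r$ is binomial, with mean at least
$$0.49n\mu/(\mu+r)\ge n\mu^2\ge40.$$
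By Chebyshev's inequality, some sample satisfies both (13) and $N\ge n\mu/\{5(\mu+r)\}$. For this sample,
$$N\ell(r+\mu/3)\le N\ell(r)+(n-N)+1\le N\ell(r)+n.$$
Hence $\ell(r+\mu/3)-\ell(r)\le5(1+r/\mu)$. Summing $\lceil3r/\mu\rceil$ such increments from zero gives $\ell(r)\le5(1+3r/\mu)(1+r/\mu)$, which implies (4). ∎

### B.2 Proof of Proposition 2

Denote the left side of (8) by $D(\Delta)$. By convexity, $D(\theta\Delta)/\theta$ is nondecreasing in $\theta>0$. Therefore
$$D(\Delta)\ge\kappa\|\Delta\|_2\min(\|\Delta\|_2,R)\qquad\text{for all }\Delta\in\mathbb C. \tag{14}$$

Let $H_t=\{j:|\widehat\beta_j^{(t)}-\beta_j^\circ|>\gamma_0\lambda\}$, so that $H_0=S$. Suppose $|H_t|\le s$, and put $\Delta=\widehat\beta^{(t+1)}-\beta^\circ$. The weights at step $t+1$ are at most $\lambda$, vanish on $S\setminus H_t$, and are at least $p'(\gamma_0)\lambda$ outside $S\cup H_t$. Since $\nabla\widehat{\mathcal L}_\tau(\beta^\circ)$ vanishes on $S$, the optimality conditions give
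$$0\le D(\Delta)\le\lambda\|\Delta_{H_t}\|_1-\tfrac12p'(\gamma_0)\lambda\|\Delta_{(S\cup H_t)^{\rm c}}\|_1.$$
It follows that $\Delta\in\mathbb C$. By (14), $\min(\|\Delta\|_2,R)\le\lambda|H_t|^{1/2}/\kappa<R$. Consequently,
$$\|\Delta\|_2\le\lambda|H_t|^{1/2}/\kappa,\qquad |H_{t+1}|\le|H_t|/(\kappa\gamma_0)^2\le0.64\,|H_t|.$$
By induction, $H_t$ is empty for $t\ge3\log s+1$, and then $\Delta=0$.

For (9), let $\beta=\beta^\circ+\Delta\ne\beta^\circ$ be $s$-sparse, with $m_1$ nonzero entries outside $S$ and $m_2$ zero entries in $S$. Then $\Delta\in\mathbb C$. Integrating (14) along the segment shows that the objective at $\beta$ exceeds that at $\beta^\circ$ by at least
$$\frac\kappa2\|\Delta\|_2\min(\|\Delta\|_2,R)-\frac\lambda2\sqrt{m_1}\,\|\Delta\|_2+\frac{\lambda^2}{2\kappa}(m_1-m_2).$$
If $\|\Delta\|_2>R$, this is at least $\sqrt s\,\lambda R/2-s\lambda^2/(2\kappa)>0$. Otherwise it is at least $\kappa\|\Delta\|_2^2/4-\lambda^2m_2/(2\kappa)$. The latter is positive because $\Delta\ne0$ and $\|\Delta\|_2^2\ge m_2(2.5\lambda/\kappa)^2$. ∎

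### B.3 Proof of Proposition 3

Define fixed vectors $v_j$ by
$$v_j^{\rm T}x=\begin{cases}(\Sigma_{SS}^{-1}x_S)_j,&j\in S,\\ e_j^{\rm T}x-\Sigma_{jS}\Sigma_{SS}^{-1}x_S,&j\notin S.\end{cases}$$
The eigenvalues of $\Sigma$ lie in $[\rho,C]$, so $\|v_j\|_2\le C$. We work on the event of Lemma 2 and discard a bounded number of further events, each of probability $O(e^{-k})$. Note that $1/d\le e^{-k}$. By a union bound, we may assume
$$\max_{i,j}\big(|x_{ij}|+|v_j^{\rm T}x_i|\big)\le C\Lambda. \tag{15}$$

*Part (i).* Let $\widehat\Sigma=n^{-1}\sum_ix_ix_i^{\rm T}$, $Q=\widehat\Sigma-\frac34\rho I_d$ and $m=\lfloor cn/\Lambda\rfloor$. Fact 2 and a union bound over supports give $v^{\rm T}Qv\ge0$ for all $m$-sparse $v$.

We extend this by Maurey's sampling argument, as in Oliveira (2016). For $v\ne0$, let $V$ be the average of $m$ independent vectors, each equal to $\|v\|_1\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then
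$$0\le\mathbb E_V(V^{\rm T}QV)\le(1-1/m)\,v^{\rm T}Qv+\|v\|_1^2\max_j\widehat\Sigma_{jj}/m.$$
By (15), $v^{\rm T}Qv\ge-C\Lambda^3\|v\|_1^2/n$ for all $v$.

The set $I=\{i:|\varepsilon_i|>\tau/2\}$ has at most $12k$ elements, because $\sum_ib_i^2\le3k$. Deleting these rows lowers $v^{\rm T}\widehat\Sigma v$ by at most $C\Lambda^3\|v\|_1^2/n$. On the ball in (i), every other residual lies in $[-\tau,\tau]$, where the loss is quadratic. The rows in $I$ contribute nonnegative terms by convexity. This proves (i).

*Part (ii).* Let $Z=\sum_ib_ix_{iS}$ and $q=k+1$. By (12) and Bernstein's inequality, $\|v^{\rm T}Z\|_{L_q}\le Ck$ for every unit vector $v$. We use the elementary Euclidean case of the moment comparison of Latała and Nayar (2020). For an independent standard Gaussian vector $G\in\mathbb R^{S}$ and $G_0\sim N(0,1)$,
$$\mathbb E|G_0|^q\;\mathbb E\|Z\|_2^q=\mathbb E|G^{\rm T}Z|^q\le(Ck)^q\,\mathbb E\|G\|_2^q.$$
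Thus $(\mathbb E\|Z\|_2^q)^{1/q}\le C\sqrt{k(s+k)}$. By Markov's inequality, outside an event of probability $e^{-k}$,
$$\|\{\nabla\widehat{\mathcal L}_\tau(\beta^*)\}_S\|_2\le C\sqrt{(s+k)/n}.$$
By (i), the loss restricted to $S$ is $(\rho/2)$-strongly convex within Euclidean distance $c\tau/(\Lambda\sqrt s)$ of $\beta^*$. This radius exceeds a large multiple of $\sqrt{(s+k)/n}$, which proves (ii).

*Part (iii).* Write $\Delta=\beta^\circ-\beta^*$ and
$$\psi_\tau(\varepsilon_i-x_i^{\rm T}\Delta)=\xi_i-x_i^{\rm T}\Delta+\omega_i.$$
Then $\omega_i=0$ for $i\notin I$, and $|\omega_i|\le|x_i^{\rm T}\Delta|\le C\Lambda s\sqrt{k/n}$ for all $i$. Put
$$U_{ij}=(v_j^{\rm T}x_i)x_{iS}-\mathbb E\{(v_j^{\rm T}x)x_S\},\qquad g_j=\frac1n\sum_iU_{ij},\qquad w_{ij}=x_{iS}^{\rm T}\widehat\Sigma_{SS}^{-1}g_j.$$
Substitution shows that $v_j^{\rm T}x_i-w_{ij}$ is the expression defining $v_j^{\rm T}x_i$ with $\widehat\Sigma$ in place of $\Sigma$. The first-order condition for $\beta^\circ$ therefore gives
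$$\frac1n\sum_i(v_j^{\rm T}x_i-w_{ij})(\xi_i+\omega_i)=\begin{cases}\Delta_j,&j\in S,\\-\nabla_j\widehat{\mathcal L}_\tau(\beta^\circ),&j\notin S.\end{cases} \tag{16}$$

We next show that the $w_{ij}$ are small. A superscript $(i)$ means that row $i$ is omitted from a sum. The coordinates of $U_{ij}$ have bounded variance, and truncating them at $C\Lambda^2$ changes their means by at most $1/n$. Bernstein's inequality and (15) give
$$\max_{i,j}\|g_j^{(i)}\|_\infty\le C\big(\sqrt{\Lambda/n}+\Lambda^3/n\big)\le C\sqrt{\Lambda/n}.$$
Also, $\lambda_{\min}(\widehat\Sigma_{SS}^{(i)})\ge3\rho/4-Cs\Lambda^2/n\ge\rho/2$. The vector $h_{ij}=(\widehat\Sigma_{SS}^{(i)})^{+}g_j^{(i)}$, defined with the pseudoinverse, is independent of $x_i$. Condition 1 and a union bound therefore give $|x_{iS}^{\rm T}h_{ij}|\le C\Lambda\|h_{ij}\|_2$ for all $i,j$. By the Sherman–Morrison formula,
$$|w_{ij}|\le|x_{iS}^{\rm T}h_{ij}|+\frac{2\|x_{iS}\|_2\|U_{ij}\|_2}{\rho n}\le C\sqrt{\frac{s\Lambda^3}n}+\frac{Cs\Lambda^3}n\le\frac1\Lambda.$$

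The $w_{ij}$ depend only on the covariates. Conditionally on the covariates, (12) and Bernstein's inequality yield
$$\max_j\Big|\sum_iw_{ij}b_i\Big|\le C(k+\sqrt{kL}+L)/\Lambda\le C.$$
Hence the terms $w_{ij}\xi_i$ contribute at most $C\tau/n\le C\lambda_k$ to (16). The terms containing $\omega_i$ contribute at most $Ck\Lambda^2s\sqrt{k/n}/n\le C\lambda_k$. Lemma 2 bounds the remaining term. ∎

## Appendix C Proofs of Theorems

### C.1 Proof of Theorem 1

We first show that, for large $A=A(\alpha)$ and parameters satisfying (10), no pair is $\delta$-accurate with $\delta=\mu/100$. Suppose that one is, and scale it so that $\ell(\mu)=1$. By (10) and (11), Proposition 1 applies.

For $j\ge2$, let $\mathbb B_j$ be the $\ell_1$-ball of radius $\delta$ around $ae_j$, and put $\Omega_j=\inf_{\mathbb B_j}\Omega$. Accuracy implies that each $\Omega_j$ is finite. Relabel coordinates $2,\dots,d$ so that $\Omega_2$ is the largest. For each $j\ge3$, choose $b^{(j)}\in\mathbb B_j$ with $\Omega(b^{(j)})\le\Omega_2+1$.

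Draw the data from the spiked law. On the event of Lemma 1, let $J$ be the first aligned column. We compare $b^{(J)}$ with every $\beta\in\mathbb B_2$. Since $\ell$ is even, we may multiply the $i$th residual by $x_{i2}$.

*Outliers.* By (11), an outlier's residual at any $\beta\in\mathbb B_2$ is at least
$$M-\mu/4-u\delta\ge M-0.1ua.$$
Its residual at $b^{(J)}$ is within $u\delta$ of $M-Mk/n+a-ua$, and so lies in $[0,M-0.9ua]$. The interval $[M-0.9ua,M-0.1ua]$ lies in $[M/2,M]$ and contains at least $ua/(5\mu)$ consecutive intervals of length $3\mu$. By (5), $\ell$ increases by at least $1/(80\mu^2)$ on each of them. Replacing $\beta$ by $b^{(J)}$ thus reduces the total loss on the outliers by at least
$$\frac k2\cdot\frac{ua}{400\mu^3}=\frac A{800}\cdot\frac{na^2}{\mu^2}.$$

*Other rows.* Their residuals at $b^{(J)}$ are $a-Mk/n-x_{i2}x_i^{\rm T}b^{(J)}$. These have magnitude at most $2ua\le M$, so (4) applies. Given the set of outliers and their rows, $J$ is fixed and the other rows retain the original covariate law. Each of these residuals therefore has conditional second moment at most $C_\alpha a^2$. By (4) and Markov's inequality, their total loss is at most $C_\alpha'na^2/\mu^2$ with conditional probability at least $0.9$. The constant $C_\alpha'$ does not depend on $A$. The loss of these rows at $\beta$ is nonnegative.

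Combining the two estimates, with probability at least $0.85\times0.9>1/2$,
$$\inf_{\mathbb B_2}F-F(b^{(J)})\ge\Big(\frac A{800}-C_\alpha'\Big)\frac{na^2}{\mu^2}-1>0,$$
provided $A>800(C_\alpha'+1)$. On this event no minimizer lies in $\mathbb B_2$, which contradicts accuracy.

It remains to choose the parameters. For (i), take
$$\mu=c_1r_\alpha(a)=c_1\{L/(na^\alpha)\}^{1/(2-\alpha)},\qquad k=n\mu^2,\qquad u=Aa/\mu. \tag{17}$$
For small $c_1$, we have $\mu\le a$ and $ku^\alpha=A^\alpha c_1^{2-\alpha}L\le L/8$. By (6),
$$ua\mu=Aa^2\le Ac^2,\qquad k\ge c_1^2c^{-2\alpha/(2-\alpha)}.$$
So (10) holds for a sufficiently small $c\le c_1/100$.

For (ii), take $\mu=a$ and $k=40$, so that $u=Ac^2L^{1/\alpha}/40$. For small $c$, we have $ku^\alpha\le L/8$ and $ua\mu=Ac^4L^{2/\alpha}/(40n)\le1/8$. Finally, $n\mu^2=c^2L^{1/\alpha}\ge40$ for $d\ge C$. ∎

### C.2 Proof of Theorem 2

Choose $\gamma_*>0$ with $p'(\gamma_*)\ge1/2$, and let $A=\max(1000,64/\gamma_*)$. Use the spiked law with parameters (17). As above, (10) holds when $c_1$ and $c$ are small.

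Since $\alpha\ge1$, we have $\mathbb Ee^{|x_{ij}|/2}\le3$. Moreover, (6) gives $n\ge L$. Hence $\max_jn^{-1}\sum_i|x_{ij}|\le8$ with probability at least $1-1/d$. This event and that of Lemma 1 hold together with probability at least $0.8$. The rest of the argument is deterministic.

Suppose that some iterate $\widehat\beta$, for some $\tau$ and $\lambda$, satisfies $\|\widehat\beta-\beta^*\|_1\le\delta:=2^{-13}\mu$. Put
$$h_i=x_{i2}\,x_i^{\rm T}(\widehat\beta-\beta^*),\qquad r_i=M\chi_i-\mu/4-h_i,\qquad g_j=\frac1n\sum_i\psi_\tau(r_i)x_{i2}x_{ij}.$$
Then $g=-\nabla\widehat{\mathcal L}_\tau(\widehat\beta)$, $n^{-1}\sum_i|h_i|\le\mu/1024$ and $\max_i|h_i|\le u\delta$. The optimality conditions for (7) give $\|g\|_\infty\le\lambda$. They also give $g_2\ge0$, because $\widehat\beta_2\ge a/2$.

*The Huber parameter must be large.* At most $n/128$ rows have $|h_i|>\mu/8$, and at most $2n\mu^2\le n/80$ rows are outliers. All other rows have $r_i\le-\mu/8$. The non-outliers with $|h_i|>\mu/8$ contribute at most $\min(\tau/128,\mu/1024)$ to $g_2$. Therefore
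$$0\le g_2\le2\mu^2\tau-\tfrac12\min(\tau,\mu/8),$$
which forces $\tau\ge1/(32\mu)$.

*The penalty level must then be large.* Each outlier has $r_i\ge M/2$, so $\psi_\tau(r_i)\ge1/(32\mu)$. For an aligned column $J$, using $u\ge1000$,
$$\lambda\ge g_J\ge\frac{\mu^2}2\cdot\frac u{32\mu}-\frac1n\sum_i|x_{iJ}|\Big(\frac\mu4+|h_i|\Big)\ge\frac{u\mu}{64}-2\mu-\frac{u\mu}{1024}\ge\frac{u\mu}{128}=\frac{Aa}{128}. \tag{18}$$

*Such a penalty excludes the true covariate.* By concavity of $p_\lambda$ on $[0,\infty)$, the objective $\widehat{\mathcal L}_\tau(\beta)+\sum_jp_\lambda(\beta_j)$ does not increase along (7). By (18), $a/2\le\gamma_*\lambda$ and $u\delta\le\lambda/64$. Also, $n^{-1}\sum_i|y_i|\le a+2\mu^2M\le1.5a$. Using convexity of the loss, we obtain
$$\frac{\lambda a}4\le p_\lambda(\widehat\beta_2)\le\widehat{\mathcal L}_\tau(0)-\widehat{\mathcal L}_\tau(\widehat\beta)\le\frac1n\sum_i|y_i|(a+|h_i|)\le1.5a\Big(a+\frac\lambda{64}\Big).$$
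This gives $\lambda\le7a$, which contradicts (18). ∎

### C.3 Proofs of Theorem 3 and Corollary 1

Work on the event of Proposition 3. For large $C_1$, part (iii) gives $\|\nabla\widehat{\mathcal L}_\tau(\beta^\circ)\|_\infty\le p'(\gamma_0)\lambda/2$ and $\|\beta^\circ-\beta^*\|_\infty\le\lambda$. The signal requirement of Proposition 2 follows.

The vectors in (8) lie within $\ell_1$-distance $Cs\lambda\le CsL/\sqrt n$ of $\beta^*$. For large $C_2$, this is at most $c\tau/\Lambda$. For $\Delta\in\mathbb C$, the last term in Proposition 3(i) is then at most $\rho\|\Delta\|_2^2/4$. Thus (8) holds, and Proposition 2 with Proposition 3(ii) proves Theorem 3.

For the upper bound in Corollary 1, fix any $p$ satisfying Condition 4. Put $C_3=(\gamma_0+\gamma_1+1)C_1$, and fix a constant $k_0$ for which the failure probability in Theorem 3 is below $0.1$. Take
$$k=\max\big\{k_0,\;L(C_3/B)^{2\alpha/(2-\alpha)}\big\}\ \text{ if }\alpha<2,\qquad k=k_0\ \text{ if }\alpha=2.$$
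Then $k\le L$ and $a\ge C_3\lambda_k$. Theorem 3 gives the claimed rate for both (7) and (9), and (9) is of the form (3).

For the lower bound, the term $\sqrt{s/n}$ is the standard Fano bound with known support and Gaussian errors. A pair that recovers the support with $\ell_2$-error at most $\delta$ on $\mathcal P_\alpha(s,a)$ is $\delta$-accurate on $\mathcal P_\alpha(1,a)$. For $\alpha<2$, Theorem 1 therefore gives $\delta\gtrsim r_\alpha(a)$ in the range (6). For $a>cL^{1/\alpha}/\sqrt n$, we have $r_\alpha(a)\lesssim n^{-1/2}$, so the first term suffices. ∎
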